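# Uniformly Consistent Estimation from Censored Data: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which assumptions on the effect of covariates permit uniformly consistent estimation from right-censored data. At each time, the conditional distribution functions of the survival time and of the censoring time are assumed to belong, up to link functions, to two arbitrary function classes. We prove that the survival probability can be estimated uniformly consistently if and only if these classes have no arbitrarily long common "ladders". The required sample size is polynomially related to the length of the longest one. When the censoring class is unrestricted, the condition is online learnability, which the Vapnik-Cervonenkis property does not imply. Neural networks and radial basis function networks violate it. For linear models in Hilbert space the minimax risk has the exact order $(\log n)^{-2}$.

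## 1 Introduction

This paper identifies the property of function classes that decides whether a survival distribution can be learned from censored data with covariates.

As in Döhler [D], let $T\ge0$ be a survival time, $C\in[0,1]$ a censoring time and $X$ a covariate, here with values in any standard Borel space $\mathcal X$. The data are $n\ge2$ iid copies $(y_i,\delta_i,x_i)$ of
$$Y:=T\wedge C,\qquad \delta:=1_{\{T\le C\}},\qquad X.$$
Write $F(t|x):=P(T\le t|X=x)$ and $G(t|x):=P(C\le t|X=x)$. The targets are $F$ and the survival probability $P(T>1)$.

In the Cox model, $F(t|x)=g_t(h(x))$ with $g_t(u)=1-\exp(-\Lambda_0(t)e^u)$ and a score $h$ that is the same at all times. To admit arbitrary interactions between time and covariates, we let the score change freely with $t$. Call $g:\mathbb R\to[0,1]$ a *link* if it is nondecreasing and 1-Lipschitz. For a nonempty class $\mathcal H$ of functions $\mathcal X\to[-1,1]$ put
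$$\mathcal G(\mathcal H):=\{g\circ h\mid g\text{ a link},\ h\in\mathcal H\}.$$
Fix two such classes $\mathcal H,\mathcal H'$ and a number $\kappa\in[0,\frac14]$.

**Condition 1**
*Given $X$, the times $T$ and $C$ are independent.*

**Condition 2**
*On a set of covariate values of probability one, each $F(t|\cdot)$, $t\le1$, agrees with a member of $\mathcal G(\mathcal H)$, and each $G(t|\cdot)$, $t<1$, agrees with a member of $\mathcal G(\mathcal H')$.*

**Condition 3**
*$P(Y=1|X)\ge\kappa$ almost surely.*

Neither densities nor regularity in time are required. If $\mathcal H'$ is the class $\mathcal A$ of all measurable functions $\mathcal X\to[-1,1]$ and $\kappa=0$, then the censoring distribution is unrestricted.

Without censoring, estimating $F(t|\cdot)$ is a regression problem, and distribution-free regression is governed by the scale-sensitive Vapnik-Cervonenkis (VC) dimension [ABCH]. For censored data the known positive results give sufficient conditions. Likelihood methods assume a bounded log-hazard, together with smoothness [KST] or with continuity and a sieve generated by a VC-class [D]. Kernel methods assume smoothness in $x$ [ACP]. Doubly robust methods assume that a consistent estimator of $F$ or $G$ is available [WLGC]. For $F(t|\cdot)$ monotone in $x$, uncensored data give uniform rates without any continuity [MMC], while the rates for censored data in [BHHZ] use further regularity conditions. In the other direction, Robins and Ritov [RR] showed that uniform consistency fails in missing data models when both mechanisms are unrestricted.

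To our knowledge, the boundary between these cases has not been located before. We locate it for every pair $(\mathcal H,\mathcal H')$. For $\mathcal H'=\mathcal A$ it is the boundary of online learnability, which for binary classes also characterizes differentially private learning [ABLMM].

Our model has no likelihood. We use instead a summed form of the counting process martingale in discrete time. For $y\in\{0,\dots,J\}$, $\delta\in\{0,1\}$, weights $0=v_0\le\dots\le v_J$ and a sequence $s=(s_0,\dots,s_J)$, let
$$U(v,s):=\sum_{k=1}^{y}(v_k-v_{k-1})\,(s_y+\delta s_{y-1}-s_{k-1}).$$
This is linear in $s$, and $|U(v,s)|\le3v_y\max_k|s_k|$. The next lemma shows that $U$ is centred at the true survival function and separates candidates, whatever the censoring distribution.

**Lemma 1**

a) *Let $T\in\{1,\dots,J+1\}$ and $C\in\{0,\dots,J\}$ be independent, $S_k:=P(T>k)$ and $(y,\delta):=(T\wedge C,1_{\{T\le C\}})$. Then $\mathbb E\,U(v,S)=0$.*

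b) *Let $D_0=0$ and $v_k^D:=\max(0,\min_{r\ge k}D_r)$. Then $U(v^D,D)\ge\frac12(v^D_y)^2$ for all $(y,\delta)$.*

**Proof** a) Condition on $C=l$. The terms with $k>l$ vanish. For $k\le l$,
$$\mathbb E\,1_{\{y\ge k\}}(S_y+\delta S_{y-1})=\sum_{r=k}^l(S_{r-1}-S_r)(S_r+S_{r-1})+S_l^2=S_{k-1}^2=\mathbb E\,1_{\{y\ge k\}}S_{k-1}.$$

b) Write $v=v^D$. We may assume $v_y>0$, so that $D_y\ge v_y$. Whenever $v_k>v_{k-1}$ we have $D_{k-1}\le v_{k-1}$. If $D_{y-1}\ge0$, it follows that
$$U(v,D)\ge\sum_{k\le y}(v_k-v_{k-1})(v_y-v_{k-1})\ge v_y^2/2.$$
If $D_{y-1}<0$, then $v_{y-1}=0$ and $U(v,D)=v_y(D_y-(1-\delta)D_{y-1})\ge v_y^2$. □

Below, $c$ denotes positive absolute constants and $c(\kappa)$ constants depending only on $\kappa$. All functions, suprema and selections are assumed measurable.

## 2 Uniform Consistency

**Definition 4 (Shattered sets, ladders, trees)**
*Let $\gamma>0$.*

a) *$\mathcal H$ $\gamma$-shatters $x_1,\dots,x_d$ if there are levels $a_j$ such that, for every $I\subset\{1,\dots,d\}$, some $h\in\mathcal H$ has $h(x_j)\ge a_j+\gamma$ for $j\in I$ and $h(x_j)\le a_j$ otherwise. Let $d(\gamma)$ be the supremum of such $d$.*

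b) *A sequence $x_1,\dots,x_L$ is a $\gamma$-ladder for $\mathcal H$ if there are $h_1,\dots,h_L\in\mathcal H$ and $a\in\mathbb R$ with*
$$h_i(x_j)\ge a+\gamma\quad(j\le i),\qquad h_i(x_j)\le a\quad(j>i).$$
*Let $\ell(\gamma)\in[1,\infty]$ be the supremum of the lengths of sequences that are $\gamma$-ladders for both $\mathcal H$ and $\mathcal H'$.*

c) *Consider a complete binary tree whose nodes each carry a point $x$ and a level $a$. $\mathcal H$ $\gamma$-shatters it if, for every sequence of turns from the root, some $h\in\mathcal H$ has $h(x)\ge a+\gamma$ at each right turn and $h(x)\le a$ at each left turn. $\mathcal H$ is online learnable if, for each $\gamma$, such trees have bounded depth.*

Ladders for one class express the order property of model theory [H]. Other joint dimensions of two classes appear in [HP]. By [RST], a bounded class is online learnable if and only if its sequential Rademacher complexity tends to zero. The latter property passes to absolutely convex hulls.

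**Definition 5 (Minimax risks)**
*With infima over all estimators and suprema over all laws $P$ satisfying Conditions 1–3, let*
$$M_n:=\inf_{\hat p}\sup_P\ \mathbb E\big(\hat p-P(T>1)\big)^2,$$
$$R_n:=\inf_{\hat F}\sup_P\sup_{0<\tau\le1}\mathbb E\int P(Y\ge\tau|X=x)\big(\hat F(\tau|x)-F(\tau|x)\big)^2\,dP^X(x).$$

**Theorem 6 (Estimation of the survival probability)**
*Let $\kappa>0$. Then*
$$M_n\to0\iff\ell(\gamma)<\infty\ \text{ for all }\gamma>0.$$
*More precisely, for $0<\gamma\le1$ we have $M_n\ge2^{-11}\gamma^2$ if $\ell(\gamma)\ge n^2$, and always*
$$M_n\le c(\kappa)\Big(\gamma^2+\gamma^{-4}\ell(\gamma)\,\frac{\log^2n}{n^{1/4}}\Big).$$

Thus the sample size needed for a small root mean square error $\varepsilon$ lies between $\ell(46\varepsilon)^{1/2}$ and a polynomial in $1/\varepsilon$ and $\ell(\varepsilon/c(\kappa))$. Neither class is assumed to be learnable by itself.

**Theorem 7 (Estimation of the conditional distribution)**
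*Let $\kappa\ge0$. Then*
$$R_n\to0\iff d(\gamma)<\infty\text{ and }\ell(\gamma)<\infty\ \text{ for all }\gamma>0.$$
*For $0<\gamma\le1$ we have $R_n\ge2^{-13}\gamma^2$ if $\ell(\gamma)\ge n^2$, and always*
$$R_n\le c\Big(\min(\gamma,\gamma^2/\kappa)+\big(d(\gamma)+\gamma^{-4}\ell(\gamma)\big)\frac{\log^2n}{n^{1/4}}\Big).$$
*The estimator attaining this bound uses neither $\mathcal H'$ nor $\kappa$.*

**Theorem 8 (Equivalence with online learnability)**
*Let $\mathcal H\subset\mathcal H'$, for instance $\mathcal H'=\mathcal A$.*

a) *$R_n\to0$ if and only if $\mathcal H$ is online learnable. For $\kappa>0$ the same holds for $M_n$.*

b) *Let $\mathcal H=\{\sum_ic_if_i\mid f_i\in\mathcal F_0,\ \sum_i|c_i|\le1\}$ for a class $\mathcal F_0$ of functions $\mathcal X\to[0,1]$. Then $R_n\to0$ if and only if $\mathcal F_0$ is online learnable. If it is not, $P(T>1)$ has no uniformly consistent estimator even when $F(t|\cdot)$ and $G(t|\cdot)$ belong to $\mathcal H$ itself, $T$ has a conditional density, and $\kappa=\frac14$.*

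**Remark 9**
*On $[0,1]^k$, neither the neural network units $\sigma(a^Tx+b)$ nor the radial basis functions $h(\|Ax+b\|)$ of [D] are online learnable, although both form VC-classes. The same is true of the decreasing functions on $[0,1]$, although they have $d(\gamma)<\infty$.*

**Proof** By Lemma 2 below it suffices to give ladders of every length $L$ with a fixed gap. We use the first coordinate axis and a large $\lambda$. For $\sigma$, which increases from $0$ to $1$, take $x_j=j/L$ and the decreasing functions $\sigma(\lambda(i+\frac12-Lx))$. For $h$, which decreases continuously from $h(0)>0$ to $0$, take $x_j=\lambda^{2(j-L)}$ and the functions $h(\lambda^{2(L-i)-1}\|x\|)$. □

Even when uniform consistency is possible, censoring can be exponentially costly.

**Theorem 10 (Linear models)**
*Let $\mathcal X$ be the unit ball of an infinite-dimensional separable Hilbert space, $\mathcal H=\{\langle w,\cdot\rangle\mid\|w\|\le1\}\subset\mathcal H'$ and $\kappa>0$. Then*
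$$M_n\asymp R_n\asymp(\log n)^{-2}.$$
*The lower bounds persist when $F(t|\cdot)$ and $G(t|\cdot)$ belong to $\mathcal H$ itself and $T$ has a conditional density.*

In contrast, if $G$ is known, the average of $1_{\{y_i=1,\delta_i=0\}}/P(C=1|X=x_i)$ estimates $P(T>1)$ with risk at most $1/(\kappa n)$.

These negative results are compatible with [D], where consistency is proved for each fixed law with a continuous log-hazard. The laws in our lower bounds have no common bound on their hazards. Our estimators use exhaustive search, and we make no claim of computational efficiency.

The proofs rest on one observation. If failure and censoring can occur at nearly the same time, the data are ambiguous unless one can learn which risk came first. A common ladder lets each subject have its own such time, so this order cannot be learned. Without long common ladders, large collisions are confined to a few cells of any time grid.

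### 2.1 Proof of the lower bounds

The construction combines the nonidentifiability of competing risks [T] with a mixture argument of the kind used in [RR].

**Proposition 11**
*Let $x_1,\dots,x_L$ be distinct, $L=n^2$, $0<\gamma\le1$, and let $r\le1/\gamma$ be a positive integer. There is a family of laws, with $X$ uniform on these points, that satisfies Conditions 1 and 3 with $\kappa=\frac14$ and has the following properties.*

a) *Each $F(t|\cdot)$, $t\le1$, and each $G(t|\cdot)$, $t<1$, has the form $x_j\mapsto b+u1_{\{j\le i\}}$. Here $0\le i\le L$, $0\le u\le\gamma$, $0\le b\le\frac23$ and $b+u\le1$. If $r=1$, then $b=0$.*

b) *$F(1|\cdot)$ is constant, and every estimator of $P(T>1)$ has maximal mean square error at least $r^2\gamma^4/512$.*

*If convex combinations of the functions in a) are allowed, $T$ can be given a conditional density.*

**Proof** Put
$$p:=\gamma/2,\qquad p_1=q_1:=p,\qquad p_0:=p(1-p),\qquad q_0:=\frac p{1-p_0}\le\frac{2\gamma}3.$$
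Divide $[0,1]$ into equal intervals $I_{lj}$, $l\le r$, $j\le L$, in lexicographic order. A law of the family is specified by $\theta\in\{0,1\}$ and points $\xi_{lj}$ in the middle halves of these intervals. Let $\varepsilon>0$ be small.

Given $X=x_j$, let $T$ be the first of the times $\xi_{1j},\dots,\xi_{rj}$ at which a coin with success probability $p_\theta$ succeeds. If none succeeds, let $T$ be uniform on $(1,2)$. Let $C$ be the first of the times $\xi_{lj}+(-1)^\theta\varepsilon$ at which a coin with probability $q_\theta$ succeeds, and $C=1$ if none does. All coins are independent.

Then Condition 1 and a) hold. For the last assertion of the proposition, spread each atom of $T$ uniformly over $(\xi_{lj}-\varepsilon/2,\xi_{lj}+\varepsilon/2)$. The argument below is unaffected.

Within $I_{lj}$ the failure risk comes first if $\theta=0$, and the censoring risk comes first if $\theta=1$. In both cases a subject with $X=x_j$ who is still at risk is seen to fail there with probability $p(1-p)$ and is censored there with probability $p$. In particular
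$$P(Y=1|X)=(1-p)^{2r}\ge(1-rp)^2\ge\tfrac14.$$

Draw the $\xi_{lj}$ independently and uniformly, and let $Q_\theta$ be the resulting law of the sample. With probability greater than $\frac12$ the $n$ covariates are distinct. Given distinct covariates, the observations are independent, because they involve different $\xi_{lj}$. The joint law of $\delta$, of the event $\{Y=1\}$ and of the interval containing $Y$ does not depend on $\theta$. When $Y<1$, its position in that interval is a uniform variable plus an independent shift of size at most $\varepsilon$. Hence $Q_0$ and $Q_1$ have total variation distance at most $\frac12$ for small $\varepsilon$.

The two values of $P(T>1)=(1-p_\theta)^r$ differ by
$$\Delta\ge rp^2(1-p)^{r-1}\ge r\gamma^2/8.$$
The average of the two mean square errors of any estimator is at least $\frac14\Delta^2\int\min(dQ_0,dQ_1)\ge\Delta^2/8$. □

Suppose now that $\ell(\gamma)\ge n^2$. Apply the proposition to a common ladder with $r=\lfloor1/\gamma\rfloor\ge1/(2\gamma)$. The links $z\mapsto b+\min((z-a)^+,u)$ produce the functions in a), so Condition 2 holds. Therefore $M_n\ge2^{-11}\gamma^2$.

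An estimator $\hat F$ gives the estimator $1-L^{-1}\sum_j\hat F(1|x_j)$ of $P(T>1)$. Since $F(1|\cdot)$ is constant and $P(Y=1|X)\ge\frac14$, Jensen's inequality yields $R_n\ge2^{-13}\gamma^2$.

Finally, let $d(\gamma)=\infty$ with $\gamma\le1$. By the pigeonhole principle there are $2n$ points that are $\gamma/2$-shattered about a single level. On them, $\mathcal G(\mathcal H)$ contains every function $\phi$ with values in $\{0,\gamma/2\}$. Let $X$ be uniform on these points and $C=1$. Let $T=1$ with probability $\phi(X)$, and $T=2$ otherwise. For uniformly random $\phi$, at least half of the points are unobserved, and so $R_n\ge\frac12(\gamma/4)^2$.

This proves the lower bounds and the necessity statements in Theorems 6 and 7. The upper bounds, which imply sufficiency, are proved in Section 3.

### 2.2 Proofs of Theorems 8 and 10

The next lemma goes back to Shelah and Hodges in the binary case [H]; for real-valued classes compare [JKT]. We include a proof.

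**Lemma 2**
*$\mathcal H$ is online learnable if and only if, for each $\gamma$, its $\gamma$-ladders have bounded length.*

**Proof** Binary search on a ladder of length $2^D$ gives a shattered tree of depth $D$.

For the converse, define a subtree recursively as a node together with two subtrees of equal depth, one among its left and one among its right descendants. Subtrees of shattered trees are shattered.

Colour the nodes of a tree of depth $D$, and let $D_e$ be the largest depth of a subtree of colour $e$. Then $\sum_eD_e\ge D$. Indeed, if the root has colour $e$, passing to the branch with the smaller $D_e$ lowers the sum by at least one, and induction applies.

Suppose $\mathcal H$ $\gamma$-shatters trees of every depth. Start with a very deep tree and $\mathcal H_1=\mathcal H$. At step $i$ choose $h_i\in\mathcal H_i$. By the colouring argument, pass to a deep subtree on which $h_i$ varies by at most $\gamma/4$. Let $(x_i,a)$ be its root. If $h_i(x_i)\le a+\gamma/2$, continue with the right branch and $\mathcal H_{i+1}=\{h\in\mathcal H_i\mid h(x_i)\ge a+\gamma\}$. Otherwise continue with the left branch and the functions with $h(x_i)\le a$.

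This gives arbitrarily long sequences with $|h_j(x_i)-h_i(x_j)|\ge\gamma/4$ for $i<j$. By Ramsey's theorem we may assume that the values $h_i(x_j)$ lie in one interval of length $\gamma/16$ for $j<i$ and in another for $j>i$. These intervals are at least $\gamma/8$ apart. Reverse the order if necessary, so that the first is the higher one. Then the points $x_{2j-1}$ and the functions $h_{2i}$ form a $\gamma/8$-ladder. □

**Proof of Theorem 8** a) Since $\mathcal H\subset\mathcal H'$, the common ladders are the ladders of $\mathcal H$. A shattered set of size $d$ gives a shattered tree of depth $d$. Now apply Lemma 2 and Theorems 6 and 7.

b) If $\mathcal F_0$ is online learnable, so is its absolutely convex hull, and a) applies. Otherwise $\mathcal F_0$ has $\gamma$-ladders of every length for some $\gamma\le1$.

Fix $L=n^2$ and $\varepsilon>0$. Ramsey's theorem gives a ladder indexed by $0,\dots,2L$ and numbers $p,q$ with $p-q\ge\gamma$, such that $f_i(x_j)$ is within $\varepsilon$ of $p$ for $j<i$ and within $\varepsilon$ of $q$ for $j>i$. The $L\times L$ matrices
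$$A_{ij}:=\tfrac12(f_{2i}-f_0)(x_{2j-1}),\qquad B_{ij}:=\tfrac12(p-q)1_{\{j\le i\}}$$
differ entrywise by at most $\varepsilon$. If $\varepsilon$ is small in terms of $L$ and $\gamma$, then $A$ is invertible and the rows of $BA^{-1}$ have $l_1$-norm at most $2$.

Hence $\mathcal H$ contains functions with values $u1_{\{j\le i\}}$ at the points $x_{2j-1}$, for all $i$ and $0\le u\le\gamma/4$. Proposition 11, with $r=1$ and $\gamma/4$ in place of $\gamma$, gives a positive lower bound independent of $n$. As in Section 2.1, this also bounds $R_n$ from below. □

**Proof of Theorem 10** We use the classical logarithmic bounds for triangular matrices, cf. [KP]. For a $\gamma$-ladder with functions $\langle w_i,\cdot\rangle$, Hilbert's inequality $|\sum_{i\ne j}a_ib_j/(i-j)|\le\pi\|a\|\|b\|$, applied in each coordinate, gives
$$\pi L\ge\sum_{i\ne j}\frac{\langle w_i,x_j\rangle}{i-j}\ge\gamma\sum_{i>j}\frac1{i-j}\ge\gamma L(\log L-1).$$
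So $\ell(\gamma)\le e^{1+\pi/\gamma}$. For a shattered set and random signs, $d\gamma/2\le\mathbb E\|\sum_j\pm x_j\|\le\sqrt d$, so $d(\gamma)\le4/\gamma^2$. The upper bounds follow on taking $\gamma=8\pi/\log n$ for large $n$.

For the lower bounds take the least $k$ with $2^k\ge n^2$, and index coordinates by the dyadic subintervals of $\{1,\dots,2^k\}$. Let $z_j$ be the indicator vector of the intervals containing $j$. Let $w_i$ be that of a partition of $\{1,\dots,i\}$ into at most $k+1$ such intervals. Divide both by $\sqrt{k+1}$, so that $\langle w_i,z_j\rangle=1_{\{j\le i\}}/(k+1)$. With $x_j:=(\frac45,\frac35z_j)$,
$$b+u1_{\{j\le i\}}=\big\langle\big(\tfrac54b,\ \tfrac53(k+1)u\,w_i\big),\,x_j\big\rangle.$$
For $b\le\frac23$ and $u\le\gamma:=1/(4k+4)$, the coefficient vector has squared norm at most $125/144$. Apply Proposition 11 with $r=\lfloor1/\gamma\rfloor$. □

## 3 Estimation on a random time grid

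### 3.1 Tools from empirical process theory

An *$\eta$-net* of a class on a finite set of points is a subclass that approximates each member within $\eta$ at all of these points.

**Lemma 3 (Alon, Ben-David, Cesa-Bianchi, Haussler)**
*Let $\gamma\ge1/n$. Suppose a class of $[-1,1]$-valued functions on at most $2n$ points $\gamma$-shatters no more than $d$ of them. Then it has a $4\gamma$-net of size at most $\exp(c(d+1)\log^2n)$.*

**Proof** See [ABCH] and Theorem 12.8 in [AB]. □

The following is a standard symmetrization inequality.

**Lemma 4**
*Let $\Psi$ be a class of $[-1,1]$-valued functions with an $\eta$-net of size at most $N$ on any $2n$ points. Then*
$$\mathbb E\sup_{\psi\in\Psi}\sum_{i=1}^n\big(\mathbb E\psi^2(X)-12\psi^2(x_i)\big)\le14n\eta^2+4\log N.$$

**Proof** Take an independent sample $(x_i')$ and a net depending only on the unordered pairs $\{x_i,x_i'\}$. By Jensen's inequality and $(a+b)^2\le2a^2+2b^2$, the left side is at most
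$$14n\eta^2+2\,\mathbb E\max_{\psi\text{ in the net}}\sum_i\big(\psi^2(x_i')-3\psi^2(x_i)\big).$$
Condition on the pairs, and let $u,w$ be the values of $\psi^2$ on pair $i$. The summands are then independent, and the exponential of half the $i$-th summand has mean $e^{-(u+w)/2}\cosh(u-w)\le1$. So the expected maximum is at most $2\log N$. □

### 3.2 Risk inequality in discrete time

The estimator below is a minimum distance estimator in the spirit of [Y], built from Lemma 1.

**Proposition 12**
*For $i=1,\dots,n$ let $(T_i,C_i,y_i,\delta_i)$ be independent, with $T_i,C_i$ as in Lemma 1 a). Suppose $(y_i,\delta_i)\in\{0,\dots,J\}\times\{0,1\}$ differs from $(T_i\wedge C_i,1_{\{T_i\le C_i\}})$ with probability at most $b_i$. Put $S_{k,i}:=P(T_i>k)$ and $\pi_i:=P(y_i=J)$.*

*Let $\mathcal N\subset[0,1]^n$ be a finite set that approximates each vector $(S_{k,i})_i$, $1\le k\le J$, within $\eta$ in every coordinate. Then there is an estimator $\hat S\in\mathcal N$, depending only on $\mathcal N$, $J$ and the $(y_i,\delta_i)$, with*
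$$\mathbb E\sum_i\pi_i(\hat S_i-S_{J,i})^2\le c\Big(n\eta^2+J\log(2|\mathcal N|)+\sum_i\min(b_i,b_i^2/\pi_i)\Big).$$
*For $\pi_i=0$ the minimum is read as $b_i$.*

**Proof** Let $\mathcal S$ be the set of arrays $s=(s_{k,i})$ with $s_{0,i}=1$ and rows $1,\dots,J$ in $\mathcal N$. For $s,s'\in\mathcal S$ form the weights $v^{s-s'}$ of Lemma 1 b) separately for each $i$. Let $\mathcal V$ be the set of these weight arrays, so $|\mathcal V|\le|\mathcal N|^{2J}$. With $U_i$ denoting $U$ evaluated at $(y_i,\delta_i)$ and the $i$-th columns, put
$$Z(v,s):=\sum_iU_i(v,s),\qquad V(v):=\sum_iv_{y_i,i}^2,\qquad\Gamma(s):=\max_{v\in\mathcal V}\Big(|Z(v,s)|-\tfrac15V(v)\Big).$$
Let $\hat s$ minimize $\Gamma$ over $\mathcal S$, and let $\hat S$ be its last row.

Fix $v$ and write $w_i:=v_{y_i,i}\in[0,1]$. By Lemma 1 a), and since $\pi_iv_{J,i}^2\le\mathbb Ew_i^2$,
$$|\mathbb EU_i(v,S)|\le6v_{J,i}b_i\le\tfrac1{16}\mathbb Ew_i^2+\beta_i,\qquad\beta_i:=144\min(b_i,b_i^2/\pi_i).$$
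The variables $W_i:=\pm U_i(v,S)-w_i^2/8$ satisfy $|W_i|\le4w_i$. With $\lambda=1/256$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb Ee^{\lambda W_i}\le\exp\big(\lambda\beta_i-\tfrac\lambda{16}\mathbb Ew_i^2+16\lambda^2\mathbb Ew_i^2\big)=e^{\lambda\beta_i}.$$
Independence and Jensen's inequality therefore yield
$$\mathbb E\max_{v\in\mathcal V}\big(|Z(v,S)|-\tfrac18V(v)\big)\le\sum_i\beta_i+256\log(2|\mathcal V|).$$
Choose $s^*\in\mathcal S$ within $\eta$ of $S$. Then $|U_i(v,s^*-S)|\le3\eta w_i\le w_i^2/16+36\eta^2$. As $\frac18+\frac1{16}<\frac15$,
$$\mathbb E\,\Gamma(s^*)\le36n\eta^2+\sum_i\beta_i+256\log(2|\mathcal V|).\tag1$$

For $v=v^{\hat s-s^*}$, Lemma 1 b) and $\Gamma(\hat s)\le\Gamma(s^*)$ give
$$\tfrac12V(v)\le Z(v,\hat s)-Z(v,s^*)\le2\Gamma(s^*)+\tfrac25V(v).$$
Hence $V(v)\le10\Gamma(s^*)$, and the same holds for $v^{s^*-\hat s}$. The last rows of these two weight arrays are the positive and negative parts of $\hat S-s_J^*$. Consequently
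$$\sum_i1_{\{y_i=J\}}(\hat S_i-s^*_{J,i})^2\le20\,\Gamma(s^*).\tag2$$

For fixed $u_i\in[0,1]$ we have $\mathbb E\exp\sum_iu_i(\pi_i/2-1_{\{y_i=J\}})\le1$. Apply this to $u_i=(a_i-s^*_{J,i})^2$ for each $a\in\mathcal N$. With (2) we obtain
$$\mathbb E\sum_i\pi_i(\hat S_i-s_{J,i}^*)^2\le40\,\mathbb E\,\Gamma(s^*)+2\log|\mathcal N|.$$
The claim follows from (1) and $|s^*_{J,i}-S_{J,i}|\le\eta$. □

### 3.3 Proof of the upper bounds

Put $N:=9\gamma^{-4}\ell(\gamma)$. We may assume $N<\infty$ and $\gamma\ge1/n$, since otherwise the bounds are trivial.

**Lemma 5**
*Suppose $\phi_i\in\mathcal G(\mathcal H)$, $\psi_i\in\mathcal G(\mathcal H')$, points $x_j$ and numbers $a_j,a_j'$, $1\le i,j\le L$, satisfy*
$$\begin{aligned}\phi_i(x_j)&\ge a_j+4\gamma,&\psi_i(x_j)&\ge a_j'+4\gamma&&(j\le i),\\ \phi_i(x_j)&\le a_j,&\psi_i(x_j)&\le a_j'&&(j>i).\end{aligned}$$
*Then $L\le N$.*

**Proof** We may replace $a_j$ by $\min_{i\ge j}\phi_i(x_j)-4\gamma$, so that all $a_j$ lie in an interval of length one. Keep a fraction at least $\gamma$ of the indices, for which the $a_j$ differ by at most $2\gamma$. Then $\phi_i(x_j)-\phi_i(x_k)\ge2\gamma$ for retained $j\le i<k$. Writing $\phi_i=g_i\circ h_i$, the same inequality holds for $h_i$, because $g_i$ is a link.

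Let $m_i\in[-1,1]$ be the minimum of $h_i(x_j)$ over retained $j\le i$. Keep a further fraction at least $\gamma/3$, for which all $m_i$ lie in one interval $[a+\gamma,a+2\gamma]$. The remaining points form a $\gamma$-ladder for $\mathcal H$. Repeating both steps for the $\psi_i$ gives a common ladder of length at least $\gamma^4L/9$. □

**The grid.** Let $m:=\lfloor n^{1/4}\rfloor$. The points $0,y_1,\dots,y_m,1$ divide $[0,1]$ into $J\le2m+3$ cells, namely these points and the open intervals between them. Number the cells from left to right. Let $k(t)$ be the number of the cell containing $t$, with $k(t):=J+1$ for $t>1$. Define
$$b(x):=P(T\text{ and }C\text{ lie in the same open cell}\mid X=x).$$

**Lemma 6 (Collisions)**
*There is a function $e\ge0$, depending on the grid, such that $b\le8\gamma+e$ almost everywhere and $\mathbb E\int e\,dP^X\le cN(\log n)/m$.*

**Proof** Call an open cell *bad* if, for some $x$ in the set of Condition 2, the conditional laws of $T$ and of $C$ both give it mass greater than $4\gamma$.

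In the $j$-th bad cell from the left, choose such a point $x_j$ and times $t_j<t_j'$ between which both $F(\cdot|x_j)$ and $G(\cdot|x_j)$ increase by at least $4\gamma$. By monotonicity in time, Lemma 5 applies with
$$\phi_i=F(t_i'|\cdot),\quad\psi_i=G(t_i'|\cdot),\quad a_j=F(t_j|x_j),\quad a'_j=G(t_j|x_j).$$
So there are at most $N$ bad cells.

By Condition 1, $b(x)=\sum_kp_kq_k$, where $p_k,q_k$ are the conditional probabilities of the open cells under $T$ and $C$. In a cell that is not bad, $p_kq_k\le4\gamma(p_k+q_k)$. The bad cells contribute at most $e(x):=P(Y\text{ lies in a bad cell}|X=x)$.

By the quantile transformation, the $P^Y$-mass of each open cell is at most the largest spacing of $m$ independent uniform variables. This spacing has mean $(m+1)^{-1}\sum_{j\le m+1}1/j$. □

Distinguishing the cases $e\le8\gamma$ and $e>8\gamma$, we get for every $\pi\ge\kappa$
$$\min(b,b^2/\pi)\le c\big(\min(\gamma,\gamma^2/\kappa)+e\big).\tag3$$

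We use the remaining $n':=n-m\ge n/2$ observations, conditionally on the grid and on their covariates. Proposition 12 applies to any subset of them chosen from the covariates, in two ways.

*(i) Survival time.* Use the independent indices $k(T)$ and $k(C)$ and the data $(k(Y),\delta)$. The target is $1-F(1|x)$.

*(ii) Censoring time.* Replace $J$ by $J-1$. Use $k(C)$ as the failure index and $\min(k(T)-1,J-1)$ as the censoring index, with data
$$\big(\min(k(Y)-\delta,J-1),\ (1-\delta)1_{\{Y<1\}}\big).$$
The target is $P(C=1|X=x)$.

In both cases the data are correct unless $T$ and $C$ share an open cell. So we may take $b_i=b(x_i)$, and $\pi_i\ge P(Y=1|X=x_i)$. The rows $(S_{k,i})_i$ are values of members of $1-\mathcal G(\mathcal H)$ in case (i), and of $1-\mathcal G(\mathcal H')$ in case (ii), or limits of such vectors. A finite $\eta$-net also approximates these limits within $\eta$.

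**Proof of the upper bound in Theorem 7** Replacing $C$ by $C\wedge\tau$ and rescaling time preserves Conditions 1–3, so let $\tau=1$.

The links, restricted to $[-1,1]$, have a uniform $\gamma$-net of size $e^{c/\gamma}$. By Lemma 3, $\mathcal G(\mathcal H)$ therefore has, on any $2n$ points, a $5\gamma$-net whose size has logarithm at most
$$\Delta:=c\,(d(\gamma)+1/\gamma)\log^2n.$$
Apply (i) with such a net on the sample, and let $\hat F(1|\cdot)$ be the selected member. Proposition 12, Lemma 6 and (3) give
$$\mathbb E\,\frac1{n'}\sum_{i>m}P(Y=1|X=x_i)\big(\hat F(1|x_i)-F(1|x_i)\big)^2\le c\Big(\min(\gamma,\gamma^2/\kappa)+\frac{m\Delta}n+\frac{N\log n}m\Big).$$
Now apply Lemma 4 to the functions $P(Y=1|X=\cdot)^{1/2}(\phi-F(1|\cdot))$, $\phi\in\mathcal G(\mathcal H)$. It shows that the same bound, with another constant, holds for the integral with respect to $P^X$. Since $1/\gamma\le N$, this is the claim. □

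**Proof of the upper bound in Theorem 6** Here neither $F$ nor $G$ need be estimable. We split the sample so that one of them is estimable on each part.

Let $s:=\lceil\sqrt n\rceil$. From the $n'$ indices, remove blocks of $s$ indices whose covariates are $4\gamma$-shattered by $\mathcal G(\mathcal H)$, for as long as this is possible. Let $B$ be the union of the blocks and $A$ the remainder. This split depends only on the covariates.

On $A$, the class $\mathcal G(\mathcal H)$ $4\gamma$-shatters fewer than $s$ points. By Lemma 3 it has a $16\gamma$-net there with logarithmic size at most $cs\log^2n$.

If $\mathcal G(\mathcal H')$ $4\gamma$-shatters a subset of a block, then both classes shatter that subset. Realizing the patterns $\{j\le i\}$ and using Lemma 5 shows that it has at most $N$ points. Apply Lemma 3 in each block and take the product of the nets. This gives a set of vectors that approximates $\mathcal G(\mathcal H')$ on $B$ within $16\gamma$ and has logarithmic size at most $c(n/s)N\log^2n$.

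Put $S_i:=1-F(1|x_i)$ and $K_i:=P(C=1|X=x_i)\ge\kappa$. Apply (i) on $A$ and (ii) on $B$. By Proposition 12, Lemma 6 and (3), the resulting estimators satisfy
$$\mathbb E\,\frac1{n'}\Big(\sum_{i\in A}(\hat S_i-S_i)^2+\sum_{i\in B}(\hat K_i-K_i)^2\Big)\le c(\kappa)\Big(\gamma^2+N\frac{\log^2n}{n^{1/4}}\Big).\tag4$$
Define
$$\hat p:=\frac1{n'}\Big(\sum_{i\in A}\hat S_i+\sum_{i\in B}\frac{1_{\{y_i=1,\,\delta_i=0\}}}{\max(\hat K_i,\kappa)}\Big),$$
and let $\tilde p$ be the same expression with $S_i,K_i$ in place of $\hat S_i,\hat K_i$. By the Cauchy-Schwarz inequality, $\mathbb E(\hat p-\tilde p)^2$ is at most $\kappa^{-4}$ times the left side of (4).

Given the covariates, the terms of $\tilde p$ are independent, are bounded by $1/\kappa$, and have means $S_i$ by Condition 1. The $S_i$ are themselves iid with mean $P(T>1)$. Hence $\mathbb E(\tilde p-P(T>1))^2\le c(\kappa)/n$, which completes the proof. □
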